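\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal Variance Estimation from Silent Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy variance estimator of Kennedy and Ward cuts the data into windows and relies on some of them containing only noise. We ask how much such silence is needed, and what accuracy it allows. Suppose that at least $k$ of $m$ windows of length $L$ are silent, at unknown positions, and that the signal is otherwise arbitrary. We determine the minimax error for the noise variance, up to absolute constants, for every $m$, $k$ and $L$. For fixed $L$, consistent estimation is possible exactly when $k/m\gg(\log m)^{-L/2}$. When half of the windows are silent and $1\ll L\ll\log m$, the minimax error is asymptotic to $2\log^2(1+\sqrt2)/(L\log m)$. We also give an estimator that chooses the window size by itself.
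\end{abstract}

\section{Introduction}

The usual choice of penalty for the LASSO depends on the noise level, which has to be estimated. For an orthonormal design, Kennedy and Ward \cite{KW} cut the $p$ observations into $m=p/L$ windows and average the smaller half of the window energies. They prove a relative error of $6/\log p$ when $L\ge\log^3p$ and the signal has at most $m/2$ nonzero entries. Sparsity enters their proof only to ensure that half of the windows are free of signal. We call such windows \emph{silent}, and take their existence as the only assumption. This allows dense signals with pauses, which are also the setting of minimum-statistics methods in speech processing \cite{Mar}.

The closest results concern the two extreme window lengths. For $L=1$, Comminges, Collier, Ndaoud and Tsybakov \cite{CCNT} show that the minimax rate with $s\le cp$ nonzero entries is $p^{-1/2}+s/(p\log(e+s^2/p))$. Related work estimates a null distribution when the contaminated observations are a minority (see \cite{CJ,KG,WCG}). For very large $L$, the window energies resemble Gaussian variables, some of which are shifted upwards. Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} found the minimax rate for the smallest mean in that Gaussian location model. We know of no minimax result for windows of general length, or for $L=1$ when most entries are nonzero.

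\subsection{Our Contribution}
\begin{itemize}
\item We find the minimax rate for all $m,k,L$ (Theorem \ref{rate}). It contains the rate of \cite{CCNT}. For $L\ge\log m$ it is the rate of \cite{CDRV} divided by $\sqrt L$. Short windows behave differently: the error decreases like $1/L$, and with few silent windows it is governed by $(m/k)^{2/L}$.
\item We obtain the threshold for consistency (Corollary \ref{cons}). Already for $L=1$, all but a vanishing fraction of the entries may be arbitrary.
\item We find the exact asymptotic constant in a range of short windows (Theorem \ref{sharp}).
\item We adapt to both $k$ and $L$ (Theorem \ref{adapt}). For orthonormal designs, this addresses the choice of window size left open in \cite{KW}.
\end{itemize}

We borrow from \cite{CDRV} the idea of applying a polynomial to an empirical Laplace transform and locating a first crossing. Lower bounds by moment matching go back to \cite{LNS,CL} and are also used in \cite{CDRV}. The regime of few silent windows needs two further steps: a kernel whose decay is matched to $L$, and a domination argument that enlarges the gap between two indistinguishable variances. The exact constant uses a classical interpolation formula for functions of exponential type \cite[Chapter 11]{Boas}.

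\subsection{Notation}
The windows are $\Omega_j=\{(j-1)L+1,\dots,jL\}$, $1\le j\le m$. We write $\gamma_v$ for the law and the density of $\mathcal N(0,vI_L)$. Throughout, $Z\sim\gamma_1$ and $W=\|Z\|^2/L$. The total variation norm of a signed measure is $\|\omega\|$. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants.

\section{Problem Statement}

Let $X\in\R^{p\times p}$ be orthonormal, with $p=mL$. After multiplying the response by $X^T$, we observe
\[
y=\beta+\eta,\qquad\eta\sim\mathcal N(0,\sigma^2I_p).
\]
The window estimators of \cite{KW} are $S_j=\|y_{\Omega_j}\|^2/L$. For $1\le k\le m$, let $\mathcal B_k$ be the set of $\beta\in\R^p$ that vanish on at least $k$ windows. The minimax error is
\[
\mathcal E(m,k,L)=\inf\Big\{r:\ \text{some }\widehat\sigma^2\text{ has }
\sup_{\beta\in\mathcal B_k,\ \sigma>0}\P\big[|\log(\widehat\sigma^2/\sigma^2)|>r\big]\le\tfrac1{10}\Big\}.
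\]
When it is small, this loss is equivalent to the relative error. We use the abbreviations
\[
s=m-k,\qquad\alpha=\frac km,\qquad\eps=\frac sm,\qquad A=\log\frac mk,\qquad K=\log\Big(e+\frac{s^2}m\Big).
\]

\section{Optimal Variance Estimation -- Known Window Size}

We try candidate variances $u$ in increasing order, and estimate for each one the fraction of windows that look silent. At $u=\sigma^2$ this fraction is at least $\alpha$. If $u$ is too small, the excess noise acts as a signal in every window, and the fraction drops. The count is smoothed by the Fej\'er polynomial $F_q$ of degree $q-1$, defined by
\[
F_q(\cos^2\varphi)=\Big(\frac{\sin q\varphi}{q\sin\varphi}\Big)^2 .
\]
The parameters $N,d,v$ of Algorithm \ref{alg} are explicit functions of $m,k,L$, given in Appendix \ref{up}.

\begin{algorithm}[h]
\caption{Silent Window Estimator}\label{alg}
\begin{algorithmic}[1]
\State Put $q=\lfloor N/d\rfloor$ and $R=4\sqrt{N(N+L)}$. Expand $F_q(x)^d=\sum_{i=0}^Nc_ix^i$.
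\State With $t_i=2i/R$, let
\[
f_i(S)=(1-t_i)^{-L/2}\exp\Big(-\frac{t_iLS}{2(1-t_i)}\Big),\qquad
Q(u)=\frac1m\sum_{j=1}^m\sum_{i=0}^Nc_if_i(S_j/u).
\]
\State Return $\overline\sigma^2=(1+v)\inf\{u>0:Q(u)\ge\alpha(1-\eps/4)\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{rate}
For all $L\ge1$ and $1\le k\le m$,
\[
\mathcal E(m,k,L)\asymp\rho(m,k,L):=\frac1{\sqrt p}+\log(1+V),
\]
where
\[
V=\frac{\psi_L(A)}K\sqrt{1+\frac LK},\qquad
\psi_L(A)=\begin{cases}A/L,&A\le1,\\ A^2/L,&1\le A\le L,\\ Le^{2A/L-2},&A\ge L.\end{cases}
\]
The rate is attained by Algorithm \ref{alg} or by a multiple of $\min_jS_j$.
\end{theorem}

If $s\ge m/2$, then $K\asymp\log m$. The theorem therefore gives the following orders.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{l|c|c}
&L\le K&L\ge K\\\hline
k\ge m/2&\dfrac1{\sqrt p}+\dfrac s{pK}&\dfrac1{\sqrt p}+\dfrac{s\sqrt L}{pK^{3/2}}\\\hline
me^{-L}\le k\le m/2&\dfrac{\log^2(m/k)}{L\log m}&\dfrac{\log^2(m/k)}{\sqrt L\log^{3/2}m}\\\hline
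k\le me^{-L}&\multicolumn{2}{c}{\log\Big(1+\dfrac{L\,(m/k)^{2/L}}{\log m}\Big)}
\end{array}
\]
The next statement can be read off from the table.

\begin{corollary}\label{cons}
Let $m\to\infty$. For fixed $L$, we have $\mathcal E(m,k,L)\to0$ if and only if $(k/m)(\log m)^{L/2}\to\infty$. For a single silent window, $\mathcal E(m,1,L)\to0$ if and only if $L/\log m\to\infty$.
\end{corollary}

In part of the first column we can identify the constant.

\begin{theorem}\label{sharp}
Let $m\to\infty$, with $s=m^{1-o(1)}$, $L=o(\log m)$ and $\log(m/k)=o(L)$. Then
\[
\mathcal E(m,k,L)=(1+o(1))\,\frac{2\artanh^2\sqrt{s/m}}{L\log m}.
\]
\end{theorem}

This covers every fixed silent fraction in $(0,1)$ when $1\ll L\ll\log m$. For $L=1$ and $s=o(p)$ with $s=p^{1-o(1)}$, it sharpens the rate of \cite{CCNT} to $(2+o(1))s/(p\log p)$.

\begin{remark}
(The greedy estimator) Take $k=m/2$ with $m$ large. The average of the lower half of the $S_j$ equals their mean minus their mean absolute deviation from the median. At $\beta=0$ it therefore has relative bias of order $L^{-1/2}$. A constant correction factor cannot remove this error, since the bias disappears when half of the windows carry a very large signal. The optimal error is smaller by a factor of order $\sqrt{\min(L,\log m)}\,\log m$. For $L=\log^3p$ it is of order $\log^{-3}p$, whereas the guarantee in \cite{KW} is $6/\log p$.
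\end{remark}

\begin{remark}
(Piecewise constant signals) Suppose instead that $L\ge2$ and $\beta$ is constant on each of at least $k$ windows. The minimax rate is then $\rho(m,k,L-1)$. For the upper bound, project out the window means. For the lower bound, use our priors on the other $L-1$ coordinates. Under the smaller variance, give the constant direction a Gaussian prior that makes up the difference.
\end{remark}

\section{Optimal Variance Estimation -- Unknown Window Size}

Long silent windows are more informative, but a given signal may have few of them. Our estimators are upper confidence bounds for $\sigma^2$ that remain valid for \emph{every} $\beta$. We can therefore try many window sizes and keep the smallest answer. Let $p$ be a power of two, and let $k_L(\beta)$ be the number of silent windows of length $L$.

\begin{algorithm}[h]
\caption{Silent Window Estimator -- Unknown Window Size}\label{alg2}
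\begin{algorithmic}[1]
\State List the pairs $(L,k)$ such that $L$ divides $p$, $1\le k\le p/L$, and $k$ or $p/L-k$ lies in $\{1,2,4,\dots\}$.
\State For each pair, compute the bound $\overline\sigma^2$ of Proposition \ref{ucb} with $\delta=1/(20\log_2^2(2p))$.
\State Return the smallest of these bounds as $\widehat\sigma^2$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{adapt}
For every $\sigma>0$ and every $\beta$ with at least one zero entry, Algorithm \ref{alg2} satisfies, with probability at least $9/10$,
\[
0\le\log\frac{\widehat\sigma^2}{\sigma^2}\le C\min_{L\mid p,\ k_L(\beta)\ge1}\rho\big(p/L,k_L(\beta),L\big)+\frac{C\log^2(2p)}{\sqrt p}.
\]
\end{theorem}

\section{Future Work}
Our absolute constants are very large, and we have not tested the estimators numerically. Three questions remain.
\begin{itemize}
\item What is the exact constant outside the range of Theorem \ref{sharp}?
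\item How much of the factor $\log^2(2p)$ in Theorem \ref{adapt} is necessary?
\item What replaces Theorem \ref{rate} for the RIP designs of \cite{KW}, whose windows are dependent and only approximately silent?
\end{itemize}

\appendix
\section{Proof Ingredients}

\begin{proposition}[Chi-squared variables]
For $\theta\in\R^L$, the variable $\|\theta+Z\|^2$ is stochastically at least $\|Z\|^2$. For $t,w,x\ge0$ and $r(x):=2\sqrt{x/L}+2x/L$,
\begin{gather}
\E e^{-t\|\theta+Z\|^2/2}=(1+t)^{-L/2}e^{-t\|\theta\|^2/(2(1+t))},\label{lap}\\
\P[W\le w]\le(ew)^{L/2},\qquad\P[\pm\log W\ge r(x)]\le e^{-x},\label{tail}\\
\E e^{t\|Z\|}\le e^{t\sqrt L+t^2/2}.\label{mgf}
\end{gather}
\end{proposition}
These facts are standard. The upper tail is \cite[Lemma 1]{LM}. The lower tails follow from the Chernoff bound $\P[W\le w]\le(we^{1-w})^{L/2}$ for $w\le1$. Inequality \eqref{mgf} is Gaussian concentration.

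\begin{proposition}[Laguerre generating functions, {\cite[Section 5.1]{Sz}}]\label{lag}
Let $\ell_j(y)$ be the Laguerre polynomial of degree $j$ and parameter $L/2-1$, evaluated at $\|y\|^2/2$. The $\ell_j$ are orthogonal in $L^2(\gamma_1)$, with squared norms $(L/2)_j/j!$, where $(\cdot)_j$ is the rising factorial. If $\tau_\lambda$ is the uniform law on $\{\|\theta\|^2=\lambda\}$ and $0\le v<1$, then
\[
\frac{\tau_\lambda*\gamma_1}{\gamma_1}=\sum_{j\ge0}\frac{(-\lambda/2)^j}{(L/2)_j}\ell_j,\qquad
\frac{\gamma_{1-v}}{\gamma_1}=\sum_{j\ge0}v^j\ell_j .
\]
\end{proposition}

\begin{proposition}\label{markov}
If $P$ is a polynomial of degree at most $N$ with $|P|\le1$ on $[0,R]$, then $|P(-x)-P(0)|\le\cosh(2N\sqrt{x/R})-1$ for $x\ge0$.
\end{proposition}
\begin{proof}
V. Markov's inequality \cite{Riv} gives $|P^{(j)}(0)|\le(2/R)^j\mathsf T_N^{(j)}(1)$, where $\mathsf T_N$ is the Chebyshev polynomial. Taylor's formula bounds the difference by $\mathsf T_N(1+2x/R)-1$. Finally, $\mathsf T_N(1+2z)=\cosh(2N\operatorname{arsinh}\sqrt z)$.
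\end{proof}

\begin{proposition}[Two priors]\label{two}
Let $\pi_0,\pi_1$ be laws on $\R^L$ with mass at least $\alpha'$ at the origin, where $\P[\mathrm{Bin}(m,\alpha')<k]\le1/10$. Put $P_i=\pi_i*\gamma_{\sigma_i^2}$. If $m\chi^2(P_1\|P_0)\le1/2$, then $\mathcal E\ge\frac12|\log(\sigma_0^2/\sigma_1^2)|$.
\end{proposition}
\begin{proof}
Draw the windows of $\beta$ independently from $\pi_i$. An estimator with a smaller error would give two disjoint events, with probabilities at least $0.81$ under $P_0^{\otimes m}$ and $P_1^{\otimes m}$ respectively. The total variation distance would be at least $0.62$. But it is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$.
\end{proof}

We will often use that $\log(1+cx)\asymp\log(1+x)$ for $x\ge0$.

\section{Proofs}
\subsection{Proof of Theorem \ref{rate}: Upper Bound}\label{up}

It suffices to take $\delta=1/20$ in the following statement.

\begin{proposition}\label{ucb}
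For all $m,k,L$ and $0<\delta\le1/2$, there is a statistic $\overline\sigma^2$ such that
\begin{enumerate}
\item[(i)] $\P[\overline\sigma^2<\sigma^2]\le\delta$ for every $\beta\in\R^p$;
\item[(ii)] $\P\big[\log(\overline\sigma^2/\sigma^2)>C\rho+C/(\delta\sqrt p)\big]\le\delta$ for every $\beta\in\mathcal B_k$.
\end{enumerate}
\end{proposition}

\paragraph{The smallest window.}
Let $x=\log(m/\delta)$. By stochastic ordering, \eqref{tail} and a union bound, $\overline\sigma^2=e^{r(x)}\min_jS_j$ satisfies (i). If some window is silent, then with probability at least $1-\delta$,
\begin{equation}\label{minerr}
\log(\overline\sigma^2/\sigma^2)\le2r(x).
\end{equation}

\paragraph{The mean of $Q$.}
For $q\ge2$, consider the identity
\[
q^2\csc^2q\varphi=\sum_{j=0}^{q-1}\csc^2(\varphi+j\pi/q).
\]
Two of the arguments on the right lie within $\pi/q$ of $\pi\mathbb Z$, and one of these has $j\ne0$. The sum is thus at least $\csc^2\varphi+q^2/\pi^2$. This gives $0\le F_q(x)\le(1+q^2(1-x)/10)^{-1}$ on $[0,1]$. Consequently $g(\lambda):=F_q(e^{-\lambda/R})^d$ satisfies
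\[
g(0)=1,\qquad0\le g(\lambda)\le\Big(1+\frac{q^2}{20}\min(1,\lambda/R)\Big)^{-d}\quad(\lambda\ge0).
\]
By \eqref{lap}, $\E f_i(\|\theta+Z\|^2/L)=e^{-i\|\theta\|^2/R}$. For $u\le\sigma^2$, split the noise in $y/\sqrt u$ into independent parts of variances $1$ and $w=\sigma^2/u-1$. Then
\[
\E Q(u)=\frac1m\sum_j\E\,g\big(\|\beta_{\Omega_j}/\sqrt u+\sqrt wZ\|^2\big).
\]
In particular, $\E Q(\sigma^2)\ge\alpha$ for $\beta\in\mathcal B_k$. Write $v=20bR/(q^2L)$, with $b$ to be chosen. For every $\beta$ and every $u\le\sigma^2/(1+v)$, stochastic ordering gives
\begin{equation}\label{H}
\E Q(u)\le H:=\E\big(1+\min(q^2/20,bW)\big)^{-d}.
\end{equation}

\paragraph{The fluctuations of $Q$.}
Fix $i$, and let $Y_j=f_i(S_j/\sigma^2)$. Since $t_i^2\le N/(4(N+L))$, formula \eqref{lap} gives
\[
\E Y_j^2\le(1-t_i^2)^{-L/2}\le e^{N/4}.
\]
For $u\le\sigma^2$ we have $f_i(S_j/u)=Y_je^{-\kappa S_j}$ with $\kappa\ge0$. The function $e^{-\kappa S}$ is a mixture of the indicators $1\{S\le z\}$, $z\in[0,\infty]$. Symmetrize, order the $S_j$, and apply Doob's inequality to the random signs. This yields
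\[
\Big\|\sup_z\Big|\sum_j\big(Y_j1\{S_j\le z\}-\E Y_j1\{S_j\le z\}\big)\Big|\Big\|_{L^2}\le4\sqrt m\,e^{N/8}.
\]
By the three-term recurrence, the coefficients of $\sin q\varphi/\sin\varphi$ as a polynomial in $\cos\varphi$ have absolute sum at most $3^q$. Hence $\sum|c_i|\le9^N$, and
\begin{equation}\label{dev}
\Delta:=\sup_{u\le\sigma^2}|Q(u)-\E Q(u)|\quad\text{satisfies}\quad\E\Delta^2\le16e^{6N}/m.
\end{equation}

Now put $N=\lfloor K/50\rfloor$ and $\Gamma=e^{1000}\delta^{-3/2}$. If $s^2/m\ge\Gamma$, then $N\ge20$ and $N\asymp K$.

\paragraph{Case 1: $s^2/m\ge\Gamma$ and $N\ge20\lceil A\rceil$.}
Use Algorithm \ref{alg} with
\[
b=20e^7\min(A,1)e^{2A/L},\qquad
d=\begin{cases}L,&\text{if }A>L\text{ and }N\ge20Le^{A/L},\\ \lceil A\rceil,&\text{otherwise.}\end{cases}
\]
Then $q\ge20$. We claim that $H\le\alpha(1-\eps/2)$. Outside the event $W<e^{-7}$, which has probability at most $e^{-3L}$, the minimum in \eqref{H} is at least $20\min(A,1)$.

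If $A\le1$, it follows that
\[
1-H\ge\frac{19A}{1+20A}\ge\min\Big(\frac{3A}2,\frac34\Big)\ge\eps\Big(1+\frac\alpha2\Big),
\]
which is the claim. If $1<A\le L$, then $H\le e^{-3L}+21^{-A}\le\alpha/2$.

If $A>L$, then $d\ge L$, so $H\le q^{-d}+\E(1+bW)^{-L}$. For the first choice of $d$ we have $q\ge10e^{A/L}$, and for the second $q^{-d}\le20^{-A}$. Either way $q^{-d}\le\alpha/4$. Also, by \eqref{tail},
\[
\E(1+bW)^{-L}=\int_0^\infty\frac{L\,\P[bW\le t]}{(1+t)^{L+1}}\,dt\le2(e/b)^{L/2}\le\frac\alpha4 .
\]
The claim follows.

Thus, on the event $\Delta<\alpha\eps/4$, no $u\le\sigma^2/(1+v)$ reaches the threshold, and $\overline\sigma^2\ge\sigma^2$. If also $\beta\in\mathcal B_k$, then $u=\sigma^2$ reaches it, and $\overline\sigma^2\le(1+v)\sigma^2$. By \eqref{dev}, this event fails with probability at most
\[
256e^{6N+2A}m/s^2\le512e^{-7K/8}\le\delta.
\]

It remains to bound
\[
v\le320\,\frac{bd^2}L\,\frac{\sqrt{1+L/N}}N .
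\]
If $A\le L$ or $d=L$, then $bd^2/L\le C\psi_L(A)$, so $v\le CV$. Otherwise $L<A\le N<20Le^{A/L}$. Then $v\le Ce^{3A/L}$ and $V\ge ce^{A/L}$. In both situations $\log(1+v)\le C\log(1+V)$.

\paragraph{Case 2: $s^2/m\ge\Gamma$ and $N<20\lceil A\rceil$.}
Here $A>1$, so $s\ge m/2$ and $A\asymp K\asymp\log m$. Moreover $m\ge1/\delta$. By \eqref{minerr}, the smallest window has error at most $C(\sqrt{A/L}+A/L)$. This is at most $C\log(1+V)$, because $V\ge c\sqrt{A/L}$ when $A\le L$, and $V\ge c(L/A)e^{2A/L}\ge ce^{A/L}$ when $A>L$.

\paragraph{Case 3: $s^2/m<\Gamma$.}
Let $s'=\lceil\sqrt{\Gamma m}\rceil$. If $s'\le m/2$, apply Case 1 to the larger class $\mathcal B_{m-s'}$. The error is at most $Cs'/(m\sqrt L)\le C/(\delta\sqrt p)$. Otherwise $m\le C\delta^{-3/2}$, and we use the smallest window. The bound \eqref{minerr} is then at most $C\log(1/\delta)\sqrt{m/p}\le C/(\delta\sqrt p)$. \qed

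\subsection{Proof of Theorem \ref{rate}: Lower Bound}

Proposition \ref{two}, with $\pi_0=\pi_1=\delta_0$ and variances $1$ and $1-1/(2\sqrt p)$, gives $\mathcal E\ge c/\sqrt p$. We may now assume $s\ge1$. Put
\[
B=\min(A,L),\qquad N=\lceil6K\rceil,\qquad R=\tfrac1{10}\sqrt{N(N+L)},\qquad v_0=10^{-5}\psi_L(B)\frac R{N^2}.
\]
If $A>1$, then $s\ge m/2$ and $A\le\log m\le3K$. So always $B\le\min(L,N)$. As $\psi_L(B)=\max(B,B^2)/L$, we get
\begin{equation}\label{v0}
v_0\sqrt{1+L/N}=10^{-6}\max(B,B^2)\Big(\frac1{LN}+\frac1{N^2}\Big)\le10^{-5}\min(B,1).
\end{equation}

\paragraph{A narrower Gaussian as a signed mixture.}
Consider the functional $P\mapsto\E P(-v_0\|Z\|^2)-P(0)$ on polynomials of degree at most $N$. By Proposition \ref{markov} and the Hahn--Banach theorem, it is represented by a signed measure $\widetilde\omega$ on $[0,R]$. This measure has total mass zero and norm at most $\E\cosh(z\|Z\|)-1$, where
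\[
z^2=4N^2v_0/R=4\cdot10^{-5}\max(B,B^2)/L.
\]
For $B\le1$, use $\E\cosh(z\|Z\|)\le(1-z^2)^{-L/2}\le e^{z^2L}$. For $1\le B\le L$, use \eqref{mgf}. In both cases, the measure $\omega=\int\tau_\lambda\,d\widetilde\omega(\lambda)$ on $\R^L$ satisfies $\|\omega\|\le e^{B/50}-1$.

Let $h=\gamma_{1-v_0}-(\delta_0+\omega)*\gamma_1$. Since $\E\|Z\|^{2j}=2^j(L/2)_j$, Proposition \ref{lag} shows that the Laguerre coefficients of $h/\gamma_1$ vanish for $j\le N$. For $j>N$ we have
\[
\frac{(L/2)_j}{j!}\le\Big(\frac{e(N+L)}N\Big)^j,\qquad j!\,(L/2)_j\ge\Big(\frac{N(N+L)}{4e^2}\Big)^j.
\]
The second inequality uses $(L/2)_j\ge\max\{(L/2)^j,\,2^{-j}j!\}$. Together with \eqref{v0}, these give
\[
\Big(\int\frac{h^2}{\gamma_1}\Big)^{1/2}\le\sum_{j>N}\Big[\big(v_0\sqrt{e(1+L/N)}\big)^j+\|\omega\|(e/10)^j\Big]\le2\min(B,1)e^{B/50-N}.
\]
Since $\min(B,1)\le2\eps$ and $B\le N$, we conclude that
\begin{equation}\label{chi}
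m\int h^2/\gamma_1\le16(s^2/m)e^{-N}\le16e^{-5}<1/2.
\end{equation}

\paragraph{Enlarging the gap.}
Let $A'=\max(A/50,A-3)$ and $\alpha'=e^{-A'}$. If $A'=A/50$, then $A<3.1$ and $1-\alpha'\le\eps/10$. Otherwise $\alpha'\ge20\alpha$. By Markov's and Chebyshev's inequality respectively, $\P[\mathrm{Bin}(m,\alpha')<k]\le1/10$.

Set $D=e^{A'-B/50}\ge1$ and $v=D^{2/L}v_0$. Then $D\gamma_v\ge\gamma_{v_0}$ pointwise. Write $\omega=\omega_+-\omega_-$ and $\mu=\delta_0+\omega_+$. The mass of $\mu$ is $M=1+\|\omega\|/2\le e^{B/50}$. Define
\begin{align*}
\pi_0&=\mu/M,&\sigma_0^2&=1-v_0+v,\\
\pi_1&=\frac{\delta_0+\omega_-*\gamma_{v_0}+\mu*(D\gamma_v-\gamma_{v_0})}{DM},&\sigma_1^2&=1-v_0.
\end{align*}
Both are probability measures with mass at least $1/(DM)\ge\alpha'$ at the origin. The laws $P_i=\pi_i*\gamma_{\sigma_i^2}$ satisfy
\[
P_1-P_0=\frac h{DM},\qquad P_0\ge\frac{\gamma_v*\gamma_{1-v_0}}M\ge\frac{\gamma_1}{DM}.
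\]
By \eqref{chi} and Proposition \ref{two}, $\mathcal E\ge\frac12\log(1+v)$. If $A\le L$, then $v\ge v_0\ge cV$. If $A>L$, then $B=L$ and $v\ge v_0e^{2A/L-7}\ge cV$. \qed

\subsection{Proof of Theorem \ref{sharp}}

Let $a=2\artanh\sqrt\eps$, so that $1/\alpha=\cosh^2(a/2)$ and $a\le A+\log4$. We must show that $\mathcal E\sim a^2/(2L\log m)$. Passing to subsequences, we may assume that either $a\to0$, or $a$ is bounded away from zero and $L\to\infty$. In both cases $a=o(L)$, and $\alpha,\eps=m^{-o(1)}$. Fix $0<\zeta<1$. Below, $\kappa>0$ may depend on $\zeta$ and the subsequence, and $m$ is large.

\paragraph{Upper bound.}
Put $T^2=(1-\zeta)\log m$, $b=(1+\zeta)a$ and $v=b^2/(LT^2)$. For a constant $M$ chosen below, let $\lambda_0=MvL$ and
\[
g(\theta)=\frac{\cos^2\big(\frac T2\sqrt{\sum_i\theta_i^2-\lambda_0}\big)}{\cosh^2\big(\frac T2\sqrt{\lambda_0}\big)}.
\]
This function is entire on $\mathbb C^L$, nonnegative on $\R^L$, and equal to $1$ at the origin. Differentiating with respect to $\|\theta\|^2$ shows that $g(\theta)\ge1-T^2\|\theta\|^2/2$ on $\R^L$.

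Every complex vector $w$ satisfies $|\operatorname{Im}(\sum w_i^2)^{1/2}|\le\|\operatorname{Im}w\|$. Applying this to $(x+iz,i\sqrt{\lambda_0})$ gives $|g(x+iz)|\le e^{T\|z\|}$ for $x,z\in\R^L$. By \eqref{mgf}, the real function $f(x)=\E g(x+iZ)$ is therefore bounded by $m^{(1-\zeta)/2+o(1)}$. Moreover $\E f(\theta+Z)=g(\theta)$, by circular symmetry of the complex Gaussian and the mean value property.

Let $Q(u)=m^{-1}\sum_jf(y_{\Omega_j}/\sqrt u)$. As in \eqref{H}, for $u\le\sigma^2/(1+v)$,
\[
\E Q(u)\le H:=\frac{\E\cosh^2\big(\frac b2\sqrt{(M-W)_+}\big)}{\cosh^2\big(\frac b2\sqrt M\big)}.
\]
If $a\to0$, choose $M$ such that $\E\min(W,M)\ge1/(1+\zeta)$ for all $L$. This is possible because $\E W^2\le3$. Then
\[
H\le1-(1+\zeta)a^2/4+O(a^4),\qquad\eps=a^2/4+O(a^4).
\]
In the other case take $M=1/(1+\zeta)$. The numerator of $H$ is at most $1+e^b\P[W\le M]=1+o(1)$, and the denominator is $\cosh^2(\sqrt{1+\zeta}\,a/2)$. In both cases $H\le\alpha(1-\kappa\eps)$.

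Consider the grid $\{(1+1/m)^i:i\in\mathbb Z\}$. Its largest point $u_*\le\sigma^2$ satisfies
\[
\E Q(u_*)\ge\alpha\big(1-T^2L/(2m)\big)=\alpha(1-o(\eps)).
\]
Let $\widehat u$ be the first grid point $u\ge m^{-1}\min_jS_j$ at which $Q(u)\ge\alpha(1-\kappa\eps/2)$. Two events have probability tending to one, uniformly over $\beta\in\mathcal B_k$ and $\sigma$. First, by \eqref{tail} and Markov's inequality, $m^{-3}\sigma^2\le\min_jS_j\le m\sigma^2/2$. Second, by Hoeffding's inequality, $|Q-\E Q|\le m^{-\zeta/4}=o(\alpha\eps)$ at all $O(m\log m)$ grid points in $[m^{-4}\sigma^2,\sigma^2]$.

On these events, $\sigma^2/(1+v)\le\widehat u\le\sigma^2$. The estimator $\sqrt{1+v}\,\widehat u$ thus shows that $\mathcal E\le v/2$.

\paragraph{Lower bound.}
Now put $T^2=(1+\zeta)\log m$, $b=(1-\zeta)a$ and $v=b^2/(LT^2)$. Note that $v\to0$. For $x>0$ and $j\in\mathbb Z$, define
\[
c_j(x)=(-1)^j\frac{Tx\sinh Tx}{T^2x^2+\pi^2j^2}.
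\]
The partial fraction expansions of $1/\sinh$ and $\coth$ give $\sum c_j=1$ and $\sum|c_j|=\cosh Tx$. Also $c_0\ge1$. With $\phi$ the standard normal density, let
\[
h_x(t)=\sum_jc_j(x)\phi(t-j\pi/T)-\operatorname{Re}\phi(t+ix).
\]
We claim that $|h_x|\le\nu_x*\phi$ for a positive measure $\nu_x$ of mass at most $Ce^{Tx+4x^2-T^2/2}$.

For $x\le T/2$, the number $h_x(t)$ is the sum of the residues of
\[
z\longmapsto\phi(t-z)\,\frac{x\sinh Tx}{(x^2+z^2)\sin Tz}
\]
in the strip $|\operatorname{Im}z|<T$. On the boundary lines $z=r\pm iT$ we have
\[
|\phi(t-z)|=e^{T^2/2}\phi(t-r),\qquad|\sin Tz|\ge\sinh T^2,\qquad|x^2+z^2|\ge\tfrac34(r^2+T^2).
\]
Integrating along them proves the claim, with $\nu_x$ a multiple of a Cauchy law. For $x>T/2$, the triangle inequality gives a measure of mass $\cosh Tx+e^{x^2/2}\le2e^{4x^2-T^2/2}$.

Take $x=\sqrt v\|Z\|$. Place the measures $\sum_jc_j(x)\delta_{j\pi/T}$ and $\nu_x$ on the line with direction $Z/\|Z\|$, and average over $Z$. Call the resulting measures on $\R^L$ $\omega$ and $\nu$. Since $\E\gamma_1(y+i\sqrt vZ)=\gamma_{1-v}(y)$, we obtain
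\[
|\omega*\gamma_1-\gamma_{1-v}|\le\nu*\gamma_1,\qquad
\|\nu\|\le Ce^{-T^2/2}\,\E e^{b\sqrt W+4vLW}\le m^{-(1+\zeta)/2+o(1)}.
\]
The last step uses Cauchy--Schwarz, \eqref{mgf}, $b=o(L)$ and $L=o(\log m)$.

Write $\omega=\omega_+-\omega_-$, separating even and odd $j$. Let $\overline\nu$ be $\nu$ rescaled to mass $\xi=\eps/\log m$. Define
\[
\pi_0=\frac{\omega_++\overline\nu}G,\qquad\pi_1=\frac{\delta_0+(\omega_-+\overline\nu)*\gamma_v}G,\qquad G=\E\cosh^2(b\sqrt W/2)+\xi.
\]
These are probability measures with mass at least $1/G$ at the origin. With $\sigma_0^2=1$ and $\sigma_1^2=1-v$,
\[
m\chi^2(P_1\|P_0)\le m\|\nu\|^2/\xi\le m^{-\zeta+o(1)}.
\]
If $a\to0$, then $G=1+b^2/4+o(a^2)$. In the other case, split the expectation at $W=1/(1-\zeta)$. By Cauchy--Schwarz, \eqref{tail} and \eqref{mgf}, the upper part tends to zero, so $G\le\cosh^2(\sqrt{1-\zeta}\,a/2)+o(1)$. In both cases $1/G\ge\alpha(1+\kappa\eps)$.

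Since $m\alpha\eps^2\to\infty$, Chebyshev's inequality gives the binomial condition of Proposition \ref{two}. Hence $\mathcal E\ge v/2$. Letting $\zeta\to0$ in both bounds completes the proof. \qed

\subsection{Proof of Theorem \ref{adapt}}

For $m=2^j$ the list contains at most $2j+1$ values of $k$, so it has at most $\log_2^2(2p)$ pairs in all. By Proposition \ref{ucb}(i), $\widehat\sigma^2\ge\sigma^2$ with probability at least $19/20$.

Let $L$ attain the minimum, and put $k=k_L(\beta)$. If $k=m$, let $k'=k$. If $m/2\le k<m$, obtain $k'$ by rounding $m-k$ up to a power of two. If $k<m/2$, obtain $k'$ by rounding $k$ down to a power of two. The pair $(L,k')$ is listed, and $\beta\in\mathcal B_{k'}$. Its parameters satisfy $K'\ge K$ and $A'\le\min(4A,A+\log2)$. Hence $\rho(m,k',L)\le C\rho(m,k,L)$. Proposition \ref{ucb}(ii) for this pair gives the upper bound with probability at least $19/20$. \qed

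\end{document}
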